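# Less Counting, Sharper Tradeoffs: A Short Proof of the Computational Lower Bound in Weakly Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse Gaussian classification in which each label is replaced by a fair coin with probability $1-\alpha$. Yi, Wang, Yang, Caramanis and Liu (2016) proved that, for small $\alpha$, algorithms making polynomially many statistical queries need a stronger signal than unrestricted tests. We give a self-contained proof of their theorem in about one page. The combinatorial part of the argument reduces to one binomial moment and Jensen's inequality, and the same moment gives the information-theoretic lower bound in a few lines. The resulting bound is non-asymptotic, holds for every query budget, and closes the logarithmic gap left by the original theorem. Short upper bounds show that the rates are sharp.

## 1 Introduction

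Unreliable labels make classification harder both statistically and computationally. Yi et al. (2016) measured the two effects for a pair of Gaussian classes in $\mathbb R^d$ whose means differ in at most $s$ coordinates. Each of $n$ labels is kept with probability $\alpha$ and randomized otherwise. The task is to decide whether the means are equal or have squared Mahalanobis distance at least $\gamma_n$. Define

$$
\gamma_n^*=\sqrt{\frac{s\log d}{n}}\wedge\frac{s\log d}{\alpha^2n},
\qquad
\overline\gamma_n=\sqrt{\frac{s^2\log d}{n}}\wedge\frac{s\log d}{\alpha^2n}.
$$

Their main theorem is the computational lower bound, Theorem 3.3 of their paper. It states that, for $s=o(d^{1/2-\delta})$, polynomially many statistical queries are asymptotically powerless when

$$
\gamma_n=o\left\{\gamma_n^*\vee\left[\sqrt{\frac{s^2}{n}}\wedge\frac{s}{\alpha^2n}\right]\right\}. \tag{1.1}
$$

They treat the two terms of the maximum by separate arguments, each several pages long.

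Both terms are at most $\overline\gamma_n$, and the stronger statement with $\overline\gamma_n$ turns out to have a much shorter proof. Under the conditions of §3, we obtain three regimes.

(i) If $\gamma_n=o(\gamma_n^*)$, every test is asymptotically powerless.

(ii) If $\gamma_n\ge C\gamma_n^*$ and $\gamma_n=o(\overline\gamma_n)$, a powerful test exists, but every algorithm with polynomially many queries is powerless.

(iii) If $\gamma_n\ge C\overline\gamma_n$ and the means are bounded, $4d$ queries suffice.

### 1.1 More Related Work, Our Contribution, and Notation

Statistical queries were introduced by Kearns (1998). The variant used here comes from Wang et al. (2015) and Fan et al. (2018). Lower bounds in this model usually start from the principle that alternatives detected by a common query must be correlated. This principle is due to Szörényi (2009) and, for variance-dependent tolerances, to Feldman et al. (2017). Steps 1 and 2 of §A.3 are their argument, which we prove in full.

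The work lies in bounding the average correlation of an arbitrary large set of alternatives. Yi et al. import three lemmas from Wang et al. and Fan et al. They then rearrange the set into shells of equal overlap, compare the shell sizes with a geometric sequence, and solve for the outermost shell in two cases. For the term $\gamma_n^*$ in (1.1), they also need their information-theoretic bound and the validity of the sample-mean oracle.

Other methods have been used for related models. Diakonikolas et al. (2017) construct a packing of sparse vectors. Brennan et al. (2021) bound a high moment of the correlation, and Chen et al. (2025) truncate at an overlap quantile. Our step is closest to that of Brennan et al. We take an exponential moment of the overlap itself, which has a closed form and needs no packing or cutoff. Planting one coordinate per block is a familiar device; see, e.g., Brennan and Bresler (2019). So is bounding a $\chi^2$-divergence through the overlap (Addario-Berry et al., 2010). Azar and Nadler (2024) prove low-degree bounds for a related semi-supervised model.

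Our contribution has two parts.

(i) We prove the whole range (1.1) by one argument. It cites no external lemma and uses neither the information-theoretic bound nor concentration of sample means.

(ii) The argument reaches the sharp rate $\overline\gamma_n$. It applies to every well-conditioned covariance, whereas the original proof treats the identity.

**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and set $1/0=\infty$. The covariance $\Sigma$ has diagonal entries $\sigma_j$ and condition number $\kappa$. Limits are taken as $n\to\infty$, and the other parameters may depend on $n$.

## 2 Background

We recall the two models of Yi et al. (2016).

### 2.1 Problem Setup

Let $Z$ be uniform on $\{0,1\}$. Given $Z$, draw independently $X\sim\mathcal N(\mu_Z,\Sigma)$ and a label $Y\in\{0,1\}$ that equals $Z$ with probability $(1+\alpha)/2$. Only $(Y,X)$ is observed, and $\Sigma$ is known. Put $\theta=(\mu_0,\mu_1,\Sigma,\alpha)$, $\Delta=\mu_1-\mu_0$ and $\rho=\Delta^\top\Sigma^{-1}\Delta$. For $\gamma_n>0$, we test

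$$
\mathcal G_0=\{\theta:\Delta=0\}
\quad\text{against}\quad
\mathcal G_1=\{\theta:\|\Delta\|_0\le s,\ \rho\ge\gamma_n\}.
$$

The risk of a test is its worst type-I error plus its worst type-II error. Let $R_n^*$ be the infimum of the risk over tests based on $n$ independent samples. A constant test has risk one.

### 2.2 Computational Model

**Definition 2.1 (Statistical query model).** An algorithm $\mathscr A\in\mathcal A(T)$ adaptively asks at most $T$ queries from a class $\mathcal Q$ of functions $q:\{0,1\}\times\mathbb R^d\to[-M,M]$. Let $\xi\in[0,1)$ and $a=\eta(\mathcal Q)+\log(1/\xi)$, where $\eta(\mathcal Q)=\log|\mathcal Q|$ is the capacity of $\mathcal Q$. An oracle $r$ is *valid* if, under each $\theta$ and with probability at least $1-2\xi$, its answer to every $q\in\mathcal Q$ differs from $\mathbb E_\theta q$ by at most

$$
\tau_q(\theta)=\frac{aM}{n}\vee\sqrt{\frac{2a\,[M^2-(\mathbb E_\theta q)^2]}{n}}. \tag{2.1}
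$$

Let $\overline R_n^*(\mathscr A,r)$ be the infimum of the risk over tests that are functions of the queries and answers.

Yi et al. leave the capacity of an uncountable class unspecified. Our lower bound needs only $\eta(\mathcal Q)\ge\log(T\wedge|\mathcal Q|)$. Remark A.3 treats other capacities and randomized algorithms.

## 3 Main Results

Set $m=\lfloor d/s\rfloor$ and $\zeta=m/s$. The asymptotic lower bounds assume

$$
s=o(d^{1/2-\delta})\ \text{ for a constant }\delta\in(0,1/2),\qquad \kappa=O(1). \tag{3.1}
$$

Then $d\to\infty$, and $\log\zeta\ge2\delta\log d$ for large $n$. Yi et al. prove their lower bounds for the worst-case covariance by taking $\Sigma=I$, which (3.1) includes.

### 3.1 Information-theoretic Limits

**Theorem 3.1.** *Under (3.1), if $\gamma_n=o(\gamma_n^*)$, then $R_n^*\to1$.*

The next result recovers the matching rate of Yi et al. with a different test.

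**Theorem 3.2.** *Let $d\ge2$, $S=s\log(ed/s)$ and $n\ge64S$. There is an absolute constant $C$ such that $R_{2n}^*\le8/d$ whenever*

$$
\gamma_n\ge C\left[\sqrt{\frac Sn}\wedge\frac{\kappa s\log d}{\alpha^2n}\right].
$$

### 3.2 Computational Limits

The following is the main theorem. Its proof uses none of the other results of §3.

**Theorem 3.3.** *Let $T\ge1$ and $\zeta>1$, and suppose that*

$$
\gamma_n\le\frac{s\log\zeta}{3\kappa}\left[\frac1{\sqrt{n\log(eT)}}\wedge\frac1{\alpha^2n}\right]. \tag{3.2}
$$

*Then every $\mathscr A\in\mathcal A(T)$ has a valid oracle $r$ with $\overline R_n^*(\mathscr A,r)=1$.*

*In particular, under (3.1), this holds for all large $n$ if $T\le d^k$ for a constant $k$ and $\gamma_n=o(\overline\gamma_n)$. It therefore holds under (1.1).*

As $\log T$ grows from order $\log d$ to order $s\log d$, the bound (3.2) moves from order $\overline\gamma_n$ to order $\gamma_n^*$.

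For the upper bound we assume bounded means, as Yi et al. do.

**Theorem 3.4.** *Restrict both hypotheses to $|\mu_{z,j}|\le B\sqrt{\sigma_j}$ for all $z,j$, where $B\ge1$. Suppose that $\tau:=\sqrt{2\log(4d/\xi)/n}\le2$. If*

$$
\gamma_n\ge144B^2\kappa s\,(\tau\wedge\tau^2/\alpha^2),
$$

*then a test with $4d$ queries has risk at most $4\xi$ against every valid oracle.*

Take $\xi=1/d$ and $\log(2d)\le n$. When $\gamma_n=o(\overline\gamma_n)$, the instances used for Theorem 3.3 eventually satisfy this restriction, since they have $\mu_{z,j}^2/\sigma_j\le\kappa\gamma_n/(4s)$. So, under (3.1) and for fixed $B$, the computational boundary is $\overline\gamma_n$ up to constants.

This confirms the term $s\log d/(\alpha^2n)$ that Yi et al. anticipated. They also suggested, without proof, that covariance thresholding (Deshpande and Montanari, 2014) attains $\sqrt{s^2/n}$ in their model. Theorem 3.3 shows that an extra factor $\sqrt{\log d}$ is necessary against worst-case oracles with tolerance (2.1). It makes no such claim about algorithms that see the samples.

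### 3.3 Implication of Unbounded Means

The statement of Yi et al. can also be read as a claim about every $\Sigma$, however ill-conditioned. That reading holds as well, for a degenerate reason.

**Proposition 3.5.** *If the means are unrestricted, then for every $\Sigma$, $\gamma_n$, finite $T$ and capacity $\eta(\mathcal Q)\ge0$, every $\mathscr A\in\mathcal A(T)$ has a valid oracle with $\overline R_n^*(\mathscr A,r)=1$.*

The proof sends both means to infinity and says nothing about the role of supervision. The substantive result is Theorem 3.3, which, like the original proof, uses only centered instances at the stated signal strength.

## A Proofs of the Main Results

Both lower bounds use the same instances. Rescale so that $\lambda_{\min}(\Sigma)=1$, and put $b=\kappa\gamma_n/(4s)$. Fix $s$ disjoint blocks of $m$ coordinates. Let $\mathcal H$ be the set of vectors with one entry $\sqrt b$ in each block and zeros elsewhere. For $u,v\in\mathcal H$, let $J=J(u,v)$ count the blocks in which they agree, so that $u^\top v=bJ$.

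Set $\theta_v=(-v,v,\Sigma,\alpha)$. Then $\theta_0\in\mathcal G_0$. For $v\in\mathcal H$ we have $\theta_v\in\mathcal G_1$, because $\rho\ge4sb/\kappa=\gamma_n$.

Under $\theta_v$, write $X=\widetilde X+W$, where $\widetilde X\mid Z\sim\mathcal N((2Z-1)v,I)$ and $W\sim\mathcal N(0,\Sigma-I)$ is independent of everything else. We regard tests and queries as functions of samples $(Y,\widetilde X,W)$. Let $\mathbb P_v$ be the law of this triple, and let $L_v=d\mathbb P_v/d\mathbb P_0$.

We need two short calculations, proved in §B.

**Lemma A.1.** *For $u,v\in\mathcal H$, we have $\mathbb E_0[L_uL_v]=1+h(bJ)$, where $h(x)=\cosh x-1+\alpha^2\sinh x$.*

**Lemma A.2.** *Let $A\subseteq\mathcal H$ satisfy $|A|\ge|\mathcal H|/N$, and let $\mathbb E_A$ average over independent uniform $u,v\in A$. Then $\mathbb E_A\,\zeta^{pJ}\le(eN)^p$ for all $p\in[0,1]$.*

### A.1 Proof of Theorem 3.1

For $x\ge0$,

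$$
1+h(x)=(1+\alpha^2\tanh x)\cosh x\le e^{\alpha^2x+x^2/2}.
$$

Since $J^2\le sJ$, it follows that $[1+h(bJ)]^n\le\zeta^{pJ}$, where

$$
p=\frac{n(\alpha^2b+sb^2/2)}{\log\zeta}=\frac{8\kappa\alpha^2n\gamma_n+\kappa^2n\gamma_n^2}{32s\log\zeta}\to0.
$$

Let $\mathbb Q$ be the average of $\mathbb P_v^n$ over $v\in\mathcal H$. For large $n$, the two lemmas with $A=\mathcal H$ and $N=1$ give

$$
\chi^2(\mathbb Q,\mathbb P_0^n)=\mathbb E_{\mathcal H}[1+h(bJ)]^n-1\le e^p-1.
$$

Hence $R_n^*\ge1-\mathrm{TV}(\mathbb Q,\mathbb P_0^n)\ge1-\sqrt{e^p-1}\to1$. ∎

### A.2 Proof of Theorem 3.2

Equip $\mathbb R^d$ with the inner product $u^\top\Sigma^{-1}v$. The unit sphere of an $s$-dimensional subspace has a $1/2$-net of size at most $5^s$ (Vershynin, 2010, Lemma 5.2). Let $\mathcal V$ be the union of such nets over all supports of size $s$, so that $|\mathcal V|\le\binom ds5^s\le e^{3S}$.

Split the data into $n$ pairs $(Y,X),(Y',X')$. Over these pairs, average the statistics

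$$
f_v=\mathbf 1\{|v^\top\Sigma^{-1}(X-X')|>2\sqrt2\}\quad(v\in\mathcal V),
\qquad
g_j=(Y-Y')\operatorname{sign}(X_j-X_j')\quad(j\le d).
$$

Their null means do not depend on the common class mean. Give each $f_v$ the margin $\epsilon_1=\sqrt{2S/n}$ and each $g_j$ the margin $\epsilon_2=2\sqrt{(\log d)/n}$. By Hoeffding's inequality, all averages are within their margins of their means, except with probability $2e^{-S}+2/d\le4/d$.

Reject if some average differs from its null mean by more than its margin. It remains to show that each alternative shifts some mean by more than twice its margin.

Some $v\in\mathcal V$ satisfies $v^\top\Sigma^{-1}\Delta\ge\sqrt\rho/2$. For a standard normal $G$, let

$$
F(w)=\tfrac12\left[\mathbb P(|G|\le2)-\mathbb P(|G+w|\le2)\right].
$$

This function increases on $[0,\infty)$, with $F(0)=F'(0)=0$, $F''(0)>0$ and $F(\infty)>0.4$. So the mean of $f_v$ shifts by at least $F(\sqrt{\rho/8})\ge c_1\rho\wedge0.4$ for an absolute constant $c_1>0$. Since $2\epsilon_1<0.4$, we are done unless $c_1\rho\le2\epsilon_1$.

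In that case $\rho\le1/c_1$, and for large $C$ the hypothesis forces $\rho\ge C\kappa s\log d/(\alpha^2n)$. Sparsity gives

$$
\max_j\Delta_j^2/\sigma_j\ge\frac{\|\Delta\|_2^2}{s\lambda_{\max}(\Sigma)}\ge\frac{\rho}{\kappa s}. \tag{A.1}
$$

The null mean of $g_j$ is zero. For a maximizing $j$ and an absolute constant $c_2>0$,

$$
|\mathbb Eg_j|=\alpha\,\mathbb P\left(0\le G\le\frac{|\Delta_j|}{\sqrt{2\sigma_j}}\right)\ge c_2\alpha\sqrt{\frac{\rho}{\kappa s}}.
$$

This exceeds $2\epsilon_2$ for large $C$. ∎

### A.3 Proof of Theorem 3.3

If $\xi\ge1/2$, the oracle that always answers zero is valid. So assume $\xi<1/2$, and scale the queries so that $M=1$. Put

$$
N=T\wedge|\mathcal Q|,\qquad \ell=\log(eN),\qquad \varepsilon=\ell/n.
$$

Then $a\ge\log(2N)\ge\ell/2$. Say that a query $q$ *exposes* $v\in\mathcal H$ if $|\mathbb E_vq-\mathbb E_0q|>\tau_q(\theta_v)$. We claim that every query exposes fewer than $|\mathcal H|/N$ vectors.

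**Step 1: The claim suffices.** Let the oracle answer $\mathbb E_0q$ whenever this is within tolerance of the true mean, and the true mean otherwise. This oracle is valid.

Under $\theta_0$, the algorithm asks a fixed sequence of queries, at most $N$ of them distinct. By the claim, some $v\in\mathcal H$ is exposed by none of them. By induction on the rounds, the queries and answers under $\theta_v$ are the same as under $\theta_0$. Every test therefore has risk at least one.

**Step 2: Exposed vectors are correlated.** Suppose, against the claim, that $q$ exposes a set $A$ with $|A|\ge|\mathcal H|/N$. Let $D_v=\mathbb E_vq-\mathbb E_0q$. For $v\in A$, (2.1) gives

$$
2\ge|D_v|>\varepsilon/2
\quad\text{and}\quad
D_v^2>\varepsilon\,[1-(\mathbb E_vq)^2].
$$

Hence $\varepsilon<4$, and

$$
\operatorname{Var}_0q\le1-(\mathbb E_0q)^2\le1-(\mathbb E_vq)^2+2|D_v|<5D_v^2/\varepsilon.
$$

Take square roots and average over $v\in A$. By Cauchy–Schwarz, Lemma A.1 and $h(bJ)\ge0$,

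$$
\sqrt{\tfrac\varepsilon5\operatorname{Var}_0q}
<\mathbb E_A|D_v|
=\mathbb E_0\Big[(q-\mathbb E_0q)\,\mathbb E_A\big[\operatorname{sign}(D_v)(L_v-1)\big]\Big]
\le\sqrt{\operatorname{Var}_0q\cdot\mathbb E_Ah(bJ)}.
$$

Thus $\mathbb E_Ah(bJ)>\varepsilon/5$.

**Step 3: Large sets are weakly correlated.** Let $t=b\ell/\log\zeta$. By (3.2), $t\le\frac1{12}(\sqrt\varepsilon\wedge\varepsilon/\alpha^2)$, and in particular $t<1$. Comparing power series, for $x\ge0$,

$$
h(tx)=\alpha^2t\,x+t^2\frac{x^2}{2!}+\alpha^2t^3\frac{x^3}{3!}+\cdots
\le(\alpha^2t\vee t^2)(e^x-1)\le\frac{\varepsilon}{12}(e^x-1).
$$

Take $x=(J\log\zeta)/\ell$, so that $tx=bJ$. Lemma A.2 with $p=1/\ell$ gives

$$
\mathbb E_Ah(bJ)\le\frac\varepsilon{12}\left[(eN)^{1/\ell}-1\right]=\frac{e-1}{12}\,\varepsilon<\frac\varepsilon5.
$$

This contradicts Step 2 and proves the claim.

Finally, under (3.1) with $T\le d^k$, we have $\log\zeta\ge2\delta\log d$ and $\log(eT)\le(k+1)\log d$ for large $n$. The right side of (3.2) is then at least a positive constant times $\overline\gamma_n$, which gives the second assertion. ∎

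**Remark A.3 (Variants of the model).** The proof adapts to two other conventions.

(i) *Other capacities.* Suppose only that $\eta(\mathcal Q)\ge0$. Then $a\ge1/2$, so the proof runs with $\varepsilon=1/n$. Under (3.1) with $T\le d^k$, we have $t=O(\gamma_n/s)$, so Step 3 covers the bracketed term of (1.1). If sample means form a valid oracle, as Yi et al. assume, Theorem 3.1 covers the term $\gamma_n^*$.

(ii) *Randomized algorithms.* Fix $K\ge1$ and divide the right side of (3.2) by $\log(eK)$. Run Step 3 with the same $\varepsilon$, replacing $\ell$ by $\log(eKN)\le\ell\log(eK)$. Each query then exposes fewer than $|\mathcal H|/(KN)$ vectors. Averaging Step 1 over $v$ and the algorithm's coins gives risk at least $1-1/K$. In the asymptotic statement $K$ is arbitrary, so the risk tends to one.

### A.4 Proof of Theorem 3.4

Let $U_j=X_j/(B\sqrt{\sigma_j})$. Query the real and imaginary parts of $e^{iU_j}$ and $(2Y-1)e^{iU_j}$ for $j\le d$. These $4d$ queries have $M=1$ and tolerance at most $\tau$.

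Put $c=e^{-1/(2B^2)}>0.6$ and $\varphi_j=|\Delta_j|/(2B\sqrt{\sigma_j})\in[0,1]$. The Gaussian characteristic function gives

$$
|\mathbb Ee^{iU_j}|=c\cos\varphi_j,
\qquad
|\mathbb E(2Y-1)e^{iU_j}|=\alpha c\sin\varphi_j.
$$

With probability at least $1-2\xi$, the answers determine all these moduli to within $\sqrt2\,\tau$. Reject if some estimated modulus differs from its null value, $c$ or $0$, by more than $\sqrt2\,\tau$. The type-I error is at most $2\xi$.

Under an alternative, (A.1) gives a $j$ with $\varphi_j^2\ge36(\tau\wedge\tau^2/\alpha^2)$. The two moduli shift by

$$
c(1-\cos\varphi_j)\ge\varphi_j^2/4
\quad\text{and}\quad
\alpha c\sin\varphi_j\ge\alpha\varphi_j/2.
$$

One of these is at least $3\tau>2\sqrt2\,\tau$, so the type-II error is also at most $2\xi$. ∎

### A.5 Proof of Proposition 3.5

For a query $q$, a label $y$ and a positive integer $j$, let $g_{q,y}(j)$ be the mean of $q(y,X)$ under $X\sim\mathcal N(je_1,\Sigma)$. These sequences are bounded.

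Run the algorithm. At each query $q$, pass to a further subsequence along which $g_{q,0}$ and $g_{q,1}$ converge, and answer with the average of the two limits. An infinite subsequence remains after the last round.

Under the parameter $(je_1,j'e_1,\Sigma,\alpha)$, the label is uniform, and $\mathbb E[q\mid Y=y]$ is a convex combination of $g_{q,y}(j)$ and $g_{q,y}(j')$. So for all large $j,j'$ in the subsequence, every answer is within $aM/n>0$ of the true mean.

Taking $j'=j$ gives a parameter in $\mathcal G_0$, and taking $j'-j$ large gives one in $\mathcal G_1$. Let the oracle give the answers above under these two parameters, and exact means in all other cases. It is valid, and every test has risk at least one. ∎

## B Proofs for Technical Lemmas

### B.1 Proof of Lemma A.1

Let $\omega,\omega'$ be independent uniform signs. The law of $W$ does not depend on $v$, so conditioning on the true class gives

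$$
L_v=\mathbb E_\omega\Big[\big(1+\alpha\omega(2Y-1)\big)\,e^{\omega v^\top\widetilde X-\|v\|_2^2/2}\Big].
$$

Under $\mathbb P_0$, the sign $2Y-1$ is uniform and independent of $\widetilde X\sim\mathcal N(0,I)$. Therefore

$$
\mathbb E_0[L_uL_v]=\mathbb E_{\omega,\omega'}\big[(1+\alpha^2\omega\omega')\,e^{\omega\omega'u^\top v}\big]=\cosh(bJ)+\alpha^2\sinh(bJ).
$$

∎

### B.2 Proof of Lemma A.2

Fix $u$. For $v$ uniform on $\mathcal H$, the overlap $J$ is $\mathrm{Binomial}(s,1/m)$, so

$$
\mathbb E\,\zeta^J=\Big(1+\frac{\zeta-1}{m}\Big)^s\le e^{s\zeta/m}=e.
$$

Restricting $v$ to $A$ multiplies this average by at most $N$. Hence $\mathbb E_A\zeta^J\le eN$, and Jensen's inequality for the concave map $x\mapsto x^p$ gives $\mathbb E_A\zeta^{pJ}\le(eN)^p$. ∎
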